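\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\algo}{\texttt{MGE}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Gauss}{\textsc{Gauss}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fU}{\mathfrak U}
\newcommand{\fV}{\mathfrak V}
\DeclareMathOperator{\Ber}{Ber}
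\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\He}{He}
\allowdisplaybreaks
\title{The Price of Saturation in Dueling Bandits with\\Arbitrary Reward Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Bradley--Terry--Luce (BTL) model with rewards in $[-B,B]$, saturation of the sigmoid can reduce the information in a comparison by a factor of order $\kappa=e^{2B}$. Recent work keeps $\kappa$ out of the leading regret term for classes of small localized eluder dimension. We determine what saturation costs for \emph{arbitrary} reward classes. We assume only that the class admits regret $\sqrt{dT}$ when reward differences are observed in Gaussian noise. For $m$ equally likely contexts, we find the largest minimax regret that such a class can have under BTL feedback, at every horizon and up to factors polynomial in $B$, $m$ and $\log T$. For one-arm regret, saturation causes only a burn-in: every class admits regret $\tilde O(\sqrt{dT}+\kappa d)$. For two-arm regret, it enters the leading term: the rate at long horizons is $\kappa^{m/(2m+4)}\sqrt{dT}$, which is $\kappa^{1/6}\sqrt{dT}$ for one context. With one context and $d=\mathrm{poly}(B)$, regret can remain linear for $\exp(\Theta(\sqrt{B\log B}))$ rounds and no longer. The upper bounds come from a black-box reduction that measures saturated reward gaps coarsely, guesses their remaining digits, and eliminates guesses that perform badly.
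\end{abstract}

\section{Introduction}
In a dueling bandit \citep{yue2012}, a learner repeatedly presents two actions and is told which one wins. It is the basic theoretical model of learning from human preferences. In the Bradley--Terry--Luce (BTL) model, the outcome is governed by a latent reward function $r^*$ through
\[
\PP(a\succ b\mid x)=\sigma\big(r^*(x,a)-r^*(x,b)\big),\qquad \sigma(v)=1/(1+e^{-v}).
\]

When two rewards are far apart, the better action almost always wins. The comparison then reveals their order and almost nothing about their distance. This effect is called \emph{saturation}. For rewards in $[-B,B]$, it puts powers of $\kappa=e^{2B}$ into many regret bounds \citep{saha2021,bengs2022,li2024}.

\citet{zhang2026} asked whether saturation can be removed for arbitrary realizable reward classes. They observed that a pair with small two-arm regret has a small reward difference, so that a successful learner rarely makes a saturated comparison. From this they derived a bound whose leading term contains a localized eluder dimension and no explicit $\kappa$. \citet{benyahmed2026} proved a bound of the same type with a locally sensitive eluder dimension, and concluded that preferences are statistically as efficient as rewards.

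These results concern classes for which the respective dimension is small. Eluder conditions are sufficient for learning but far from necessary. In particular, they give no credit for poor actions that carry information about good ones, and this is the information that saturation destroys. To isolate the effect of saturation, one should compare a class with \emph{the same class} under feedback that does not saturate. This leads to the following question.
\begin{center}
\emph{If a reward class can be learned when the feedback does not saturate,\\ how large can its regret be under BTL feedback?}
\end{center}
We give matching upper and lower bounds. Suppose that the class has regret $\sqrt{dT}$ under unsaturated feedback and that there are $m$ equally likely contexts. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item[1.] We give a reduction, \algo{} (Measure, Guess, Eliminate), that turns any learner for unsaturated feedback into a learner for BTL feedback. It uses no structure of the class, and its guarantee involves no eluder dimension, covering number or number of actions. For every class, it attains one-arm regret $\tilde O(\sqrt{dT}+\kappa d)$ and two-arm regret $\tilde O(\kappa^{m/(2m+4)}\sqrt{dT})$.
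\item[2.] We show that the full guarantee of the reduction is optimal at every horizon, for both notions of regret. Hence saturation-insensitive learning is possible for all classes under one-arm regret, and impossible under two-arm regret. At long horizons, the unavoidable factor is $\kappa^{1/6}$ for one context and reaches $\sqrt\kappa$ with $B$ contexts.
\item[3.] We determine how much saturation can delay learning. The time needed to reach average two-arm regret $\varepsilon$ grows by the factor $\exp(\Theta(\min\{B,\sqrt{mB\log(d/\varepsilon)}\}))$ in the worst case, up to polynomial terms. For a fixed number of contexts and $d/\varepsilon=\mathrm{poly}(B)$, this is larger than every polynomial in $B$ and smaller than every power of $\kappa$.
\end{itemize}

\noindent\textbf{Notations.}
We write $[m]=\{1,\dots,m\}$ and $\kappa=e^{2B}$, which is within a factor two of $1/\sigma'(2B)$. The letters $c,C$ and the symbols $O,\Theta$ involve only absolute constants. \emph{The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $B$, $m$ and $\log(2T)$, of absolute degree.} The length of an interval $I$ is $|I|$.

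\section{Related Work}
\noindent\textbf{Saturation in logistic and dueling bandits.}
\citet{faury2020} moved $\kappa$ to a lower-order term in logistic bandits, and \citet{di2025} did so for linear dueling bandits. \citet{chen2025} obtained sample complexity polynomial in $B$ for online preference learning with linear rewards, and under an eluder-type condition. For nonlinear classes, the closest results are those of \citet{zhang2026}, which build on \citet{bakhtiari2025}, and of \citet{benyahmed2026}. Each of these works relies on a structural condition, whereas we assume only that the unsaturated problem is learnable.

\noindent\textbf{Reductions from preferences to rewards.}
\citet{ailon2014} reduced dueling bandits to ordinary bandits for a linear link, which does not saturate. We borrow from their Doubler algorithm the idea of drawing an opponent from the previous phase. \citet{wang2023} treat general links. For the sigmoid, the number of comparisons in their reduction scales with $\kappa^2$ and with the square of an eluder dimension. Our elimination step combines the scoring rule of Beat the Mean \citep{yue2011} with the elimination of base learners used in model selection \citep{pacchiano2020}. Our conversion of comparisons into Gaussian variables follows the rejection-kernel and signed-kernel approach of \citet{brennan2018} and \citet{lou2024}.

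\noindent\textbf{General function approximation.}
The eluder dimension is due to \citet{russo2013}. Classes in which suboptimal actions encode the optimal one are a standard way to show the limits of optimistic exploration \citep{amin2011,russo2018,foster2021}, and our lower bound uses this device. The new points are where to place such actions on the reward scale, how many digits each should carry, and the proof that no class can be harder. The decision-estimation coefficient \citep{foster2021} applies to each feedback model separately and does not by itself compare the two.

\section{Preliminaries}\label{sec:prelim}
Let $\cX=[m]$ be the context set and $\cA$ a finite action set. In round $t$, a context $x_t$ is drawn uniformly and independently of the past. The learner sees it and plays $(a_t,b_t)\in\cA^2$. For $z=(x,a,b)$, let $\Delta(z)=r^*(x,a)-r^*(x,b)$, and put $z_t=(x_t,a_t,b_t)$.

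\begin{assumption}
The learner knows $B\ge1$ and a class $\cR$ of functions $\cX\times\cA\to[-B,B]$ that contains $r^*$.
\end{assumption}

We compare two kinds of feedback:
\[
\text{BTL: }\ o_t\sim\Ber\big(\sigma(\Delta(z_t))\big),\qquad\qquad
\text{unsaturated: }\ y_t\sim\cN\big(\Delta(z_t),1\big).
\]
When $|\Delta(z_t)|=O(1)$, they carry the same Fisher information about $\Delta(z_t)$ up to a constant factor.

Let $\gap(x,a)=\max_{a'}r^*(x,a')-r^*(x,a)$. The one-arm and two-arm regrets are
\[
\Regret_1(T)=\sum_{t=1}^T\gap(x_t,a_t),\qquad
\Regret_2(T)=\sum_{t=1}^T\big[\gap(x_t,a_t)+\gap(x_t,b_t)\big].
\]
For $\nu\in\{1,2\}$, let $\fM_\nu(\cR,T)=\inf\sup_{r^*\in\cR}\EE[\Regret_\nu(T)]$, where the infimum is over randomized learners with BTL feedback. Let $\fU(\cR,T)$ be the corresponding minimax two-arm regret with unsaturated feedback.

A \emph{rule} is a map $\pi:\cX\to\cA^2$. Once its random seed is fixed, a learner follows in each round a rule determined by its history. We write $R(\pi)$ for the expected two-arm regret of one round of $\pi$. In any particular context, the regret of $\pi$ is at most $mR(\pi)$. We will use the inequality
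\begin{equation}\label{eq:local}
|\Delta(x,a,b)|\le\gap(x,a)+\gap(x,b),
\end{equation}
which is the basis of the localization argument of \citet{zhang2026}.

\section{Methodology}\label{sec:method}
\algo{} (Algorithm~\ref{alg}) takes a \emph{base learner} whose expected two-arm regret over $n$ rounds of unsaturated feedback is at most $\beta$ for every $r^*\in\cR$. It runs many copies of this learner on simulated feedback. It also takes a map $\pi_0:\cX\to\cA$, a grid width $h$, sample sizes $M,M'$, and an integer $L$ of order $\log(2BmT)$. Their values are given in Appendix~\ref{app:main}.

\noindent\textbf{Requesting a duel.}
To obtain a duel on $(x,a,b)$, the algorithm waits until context $x$ appears and then plays $(a,b)$. If the request is made for a copy, it follows that copy's current rule while waiting. Otherwise it plays $(\pi_0(x_t),\pi_0(x_t))$ while waiting. Two subroutines are built from such requests.

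\begin{lemma}\label{lem:prim}
There are procedures $\Test(z)$ and $\Gauss(z)$, each using a fixed number $O(L^5)$ of duels on $z$, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Test(z)$ either answers ``near'', or answers ``far'' and names one of the two actions. With probability at least $1-2e^{-L}$ it is correct, in the sense that ``near'' implies $|\Delta(z)|\le2$, and ``far'' implies that $|\Delta(z)|\ge1$ and the named action is the better one.
\item If $|\Delta(z)|\le2$, the output of $\Gauss(z)$ is within total variation distance $e^{-L}$ of $\cN(\Delta(z),1/2)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Measure.}
For each context $x$, the algorithm keeps a list of \emph{anchor} actions sorted by reward. Initially the list contains only the \emph{root} $\pi_0(x)$. To measure two anchors with $j$ duels, it records the frequency $\hat p$ with which the worse one wins and forms the interval
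\begin{equation}\label{eq:interval}
I=\Big\{g\in[0,2B]:\big|\sqrt{\sigma(-g)}-\sqrt{\hat p}\big|\le\sqrt{L/j}\Big\}
\end{equation}
for the distance between their rewards.

For a non-root anchor $u$, let $u^-$ be its neighbor in the list in the direction of the root. The algorithm measures $(u^-,u)$ with $M$ duels. It also measures $(\pi_0(x),u)$ with $M'$ duels, with the root as the first arm, and we call this a \emph{root measurement}. It keeps the shorter of the two intervals and calls the corresponding partner the \emph{parent} of $u$.

\noindent\textbf{Guess.}
Each kept interval is replaced by a smallest $h$-net of it. A \emph{guess} selects one net point for every non-root anchor of every context. It assigns values $v(x,u)$ to the anchors: the root has value $0$, and the value of any other anchor differs from that of its parent by the selected point, in the direction given by the list.

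A copy that holds the guess $v$ and currently follows the rule $\pi$ receives feedback as follows. Draw $x$ uniformly, let $(a,b)=\pi(x)$, and run $\Test(x,a,b)$.
\begin{itemize}[leftmargin=*]
\item If the answer is ``near'', let $y$ be $\Gauss(x,a,b)$ plus an independent $\cN(0,1/2)$ variable.
\item If the answer is ``far'', test $a$ and $b$ against every anchor of $x$. If $a$ is near an anchor $u$ and $b$ is near an anchor $u'$, take the first such anchors and let
\begin{equation}\label{eq:far}
y=\Gauss(x,a,u)-\Gauss(x,b,u')+v(x,u)-v(x,u').
\end{equation}
Otherwise one of $a,b$ is far from all anchors. Insert it in the list at the position given by the tests, and start a new \emph{epoch}.
\end{itemize}
Unless a new epoch starts, the copy records the context $x$, the pair $(a,b)$ and the observation $y$.

\noindent\textbf{Eliminate.}
Copies with wrong guesses may behave arbitrarily. The algorithm lets the copies duel one another and discards those that fall behind.

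\begin{algorithm}[H]
\caption{Measure, Guess, Eliminate (\algo), stopped after $T$ rounds}\label{alg}
\begin{algorithmic}[1]
\STATE Make $\pi_0(x)$ the only anchor of each context $x$.
\STATE \textbf{New epoch.} Measure all non-root anchors and form the guesses.\label{line:epoch}
\STATE Start $L$ independent copies of the base learner for each guess, all with score $0$. Let $S$ be the set of these copies.
\FOR{steps $s=1,\dots,n$}
\STATE Let $\pi_i$ be the current rule of copy $i\in S$. Draw a uniform permutation $\tau$ of $S$.
\STATE For each $i\in S$, play one round with a uniform entry of $\pi_i(x_t)$ against an independent uniform entry of $\pi_{\tau(i)}(x_t)$. Add $o_t$ to the score of $i$.\label{line:score}
\STATE For each $i\in S$, follow $\pi_i$ for $\lceil T/(n|S|)\rceil$ rounds.\label{line:exploit}
\STATE For each $i\in S$, generate its feedback. If a new anchor is inserted, go to Line~\ref{line:epoch}.\label{line:feed}
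\STATE Remove every copy whose score is more than $3\beta\sqrt L$ below the highest score in $S$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If an interval is empty or the tests give an inconsistent order, the algorithm plays arbitrarily from then on. For two-arm regret, $\pi_0$ is arbitrary. For one-arm regret, we run \algo{} in phases of doubling length and take $\pi_0$ from a random round of the previous phase.

\section{Main Results}\label{sec:results}
\subsection{Unsaturated Complexity}
We measure a class by its minimax regret in the absence of saturation.

\begin{definition}
The \emph{unsaturated complexity} of $\cR$ is $d_T(\cR)=\max_{1\le n\le T}\fU(\cR,n)^2/n$.
\end{definition}

Any structural condition that gives a regret bound under unsaturated feedback therefore bounds $d_T(\cR)$. The same quantity describes learning from numerical rewards. Since no comparison can detect a context-dependent offset, the relevant class is
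\[
\cR^+=\big\{(x,a)\mapsto r(x,a)+c(x):\ r\in\cR,\ c\in[-B,B]^m\big\}.
\]
Let $\fV(n)$ be the minimax regret of the ordinary contextual bandit over $\cR^+$ with $\cN(0,1)$ reward noise, and let $d_T^+=\max_{n\le T}\fV(n)^2/n$.

\begin{proposition}\label{prop:reward}
We have $d_T^+/(4m^2)\le d_T(\cR)\le C\,d_T^+$.
\end{proposition}

The results below thus also compare BTL preferences with numerical rewards.

\subsection{Regret Bound of \algo{} and a Matching Lower Bound}
For $d,T\ge1$ and integers $k\ge1$, define
\[
H_k=(dT)^{\frac{mk+2}{mk+4}},\qquad
F_{1,k}=\Big(\kappa\sqrt{d/T}\Big)^{\frac{m}{2mk-m+4}}\sqrt{dT},\qquad
F_{2,k}=\kappa^{\frac{m}{2mk+4}}\sqrt{dT},
\]
and
\begin{equation}\label{eq:rate}
G_\nu(d,T)=\min\Big\{T,\ \sup_{k\ge1}\,\min\{H_k,F_{\nu,k}\}\Big\}.
\end{equation}
The index $k$ will count the saturated reward gaps in a context. All exponents of $d$ and $T$ lie in $[0,1]$. Hence $G_\nu$ is nondecreasing in both arguments, and $G_\nu(\lambda d,T)\le\lambda G_\nu(d,T)$ for $\lambda\ge1$. Letting $k\to\infty$ shows that $G_\nu(d,T)\ge\min\{T,\sqrt{dT}\}$.

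\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\ge1$ and $\nu\in\{1,2\}$. Every class with $d_T(\cR)\le d$ satisfies
\[
\fM_\nu(\cR,T)=\tilde O\big(G_\nu(d,T)\big).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le d\le T$ and $\nu\in\{1,2\}$, and put $d_0=CB^2m\log(2BmT)$ for a sufficiently large constant $C$. There is a finite class with $\log|\cR|=O(Bm+\log T)$ such that
\[
d_T(\cR)\le d_0\,d\qquad\text{and}\qquad\fM_\nu(\cR,T)\ge G_\nu(d,T)/22 .
\]
\end{theorem}

Applying Theorem~\ref{thm:lower} with $d/d_0$ in place of $d$ answers our question. For $d_0\le d\le T$ and both notions of regret,
\[
\boxed{\ \sup_{\cA,\ \cR:\ d_T(\cR)\le d}\ \fM_\nu(\cR,T)=\tilde\Theta\big(G_\nu(d,T)\big).\ }
\]
The next corollary describes the main regimes of this rate.

\begin{corollary}\label{cor}
Let $2\le d\le T$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{One-arm regret.} We have $G_1(d,T)\le\max\{\sqrt{dT},\kappa d\}$, and $G_1(d,T)=\sqrt{dT}$ for $T\ge\kappa^2d$.
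\item \textbf{Two-arm regret.} We have $G_2(d,T)\le\kappa^{m/(2m+4)}\sqrt{dT}$, with equality for $T\ge\kappa^2d$.
\item \textbf{Delay.} Let $\Pi(\rho)=\max_{k\ge1}\min\{\rho^{mk/2},\kappa^{m/(mk+2)}\}$ and $\varepsilon\in(0,1]$. Then $G_2(d,T)<\varepsilon T$ if and only if $T>\Pi(d/\varepsilon)\cdot d/\varepsilon^2$. For $\varepsilon=1$, the same holds for $G_1$. For $\rho\ge2$,
\[
\log\Pi(\rho)=\Theta\Big(\min\big\{B,\sqrt{mB\log\rho}\big\}\Big).
\]
\end{enumerate}
\end{corollary}

Part (a) confirms, for every class, the view of \citet{zhang2026} that control of both arms is the way to obtain a saturation-insensitive guarantee for one arm. Part (b) shows that two-arm regret itself has no such guarantee. Take $m=1$, $d=\mathrm{poly}(B)$ and $T$ equal to a large power of $\kappa$. Then no bound of the form
\[
\mathrm{poly}(B,\log T,\log|\cR|)\cdot\big(\sqrt{dT}+\mathrm{poly}(\kappa,d)\big)
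\]
holds for all classes. This does not contradict the eluder-based bounds, because the classes of Theorem~\ref{thm:lower} that witness it have large eluder dimension.

Between the linear phase and the final phase, the rate forms a staircase. For $m=1$, and before truncation at $T$, the last four stages of $G_2$ are
\begin{center}
\begin{tabular}{c|cccc}
range of $dT$ & $[\kappa^{3/5},\kappa^{3/4}]$ & $[\kappa^{3/4},\kappa^{5/4}]$ & $[\kappa^{5/4},\kappa^{5/3}]$ & $[\kappa^{5/3},\infty)$\\\hline
rate & $(dT)^{2/3}$ & $\kappa^{1/8}\sqrt{dT}$ & $(dT)^{3/5}$ & $\kappa^{1/6}\sqrt{dT}$
\end{tabular}
\end{center}

\begin{remark}[Adversarial contexts]
Suppose that in both feedback models an adversary chooses the contexts from $[m]$. The restriction of $\cR$ to any one context then has unsaturated complexity at most $d$. Running one learner per context gives $m$ times the single-context bound. The single-context hard class, made constant in $x$, gives the corresponding lower bound. The answer in this model is therefore \eqref{eq:rate} evaluated at $m=1$.
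\end{remark}

\section{Proof Overview}
\noindent\textbf{Intuition.}
Consider one context and two groups of actions separated by a reward gap of about $2B$. By \eqref{eq:local}, a base learner with regret $\rho$ compares across the gap at most $\rho$ times. It therefore cannot notice an error of order $\rho^{-1/2}$ in the size of the gap. Reaching this accuracy with BTL feedback takes $\kappa\rho$ duels.

Suppose that we spend only $P\rho$ duels. The accuracy is then $\sqrt{\kappa/(P\rho)}$, which leaves $\sqrt{\kappa/P}$ values that the base learner can distinguish. Trying one of them costs regret $\rho$. The costs of measuring and of guessing balance at $P=\kappa^{1/3}$. Slowing a learner down by a factor $P$ multiplies $\sqrt T$ regret by $\sqrt P=\kappa^{1/6}$.

\noindent\textbf{Key Technique I: Counting Unresolved Gaps.}
With slowdown $P$, a gap of size $g$ leaves about $\min\{\rho,e^g/P\}^{1/2}$ guesses when this number exceeds one. The gaps in a context have total size at most $2B$. Hence $k$ unresolved gaps leave at most $\min\{\rho^k,\kappa/P^k\}^{1/2}$ guesses. Requiring the product over $m$ contexts to be at most $P$, for every $k$, gives $G_2$.

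Under one-arm regret, comparisons with a good root are nearly free. About $T$ duels can then be spent on the first unresolved gap, which replaces one factor $P$ by $T/\rho$ and gives $G_1$.

\noindent\textbf{Key Technique II: Selecting a Guess Without Observing Rewards.}
The copies are scored by their win rate against the pool of active copies. The average win rate is exactly $1/2$. An optimal action would exceed it by at least $1/(12B)$ times the average regret of the pool. A copy with small regret scores almost as well as an optimal action. The copies that keep up with it must therefore have small regret on average, even if their guesses are wrong.

\noindent\textbf{Key Technique III: Making Every Guess Necessary.}
For the lower bound, we place $k$ poor actions at the levels that make the above count tight. The low-order digits of their rewards spell the name of the block that contains the optimal action. Unsaturated feedback reads these digits at regret about $\rho$. Under BTL feedback, reading the digits and searching all the blocks each cost about $P\rho$.

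\section{Conclusion}
We determined the worst-case cost of saturation over all reward classes of a given unsaturated complexity. It is a burn-in for one-arm regret and a factor in the leading term for two-arm regret. One black-box reduction attains both rates.

\noindent\textbf{Limitations.}
The bounds match only up to polynomial factors in $B$, $m$ and $\log T$, which we have not optimized. The upper bound is thus informative for a moderate number of contexts, and we do not treat general context distributions. The rates are worst-case over classes, and a particular class can be much easier. The reduction needs to know $B$ and a regret bound for the base learner.

\appendix
\section{Proof of Main Results}\label{app:main}
The lemmas stated here are proved in Appendix~\ref{app:lemmas}. We first rewrite the rate \eqref{eq:rate}. For $1\le d\le T$ and $G\in[\sqrt{dT},T]$, put
\begin{equation}\label{eq:params}
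\rho=\frac{dT}{G},\qquad P=P_2=\frac{G^2}{dT},\qquad P_1=\frac Gd,\qquad
\Xi_k=\min\Big\{\rho^k,\ \frac{\kappa}{P_\nu P^{k-1}}\Big\}.
\end{equation}
Then $\rho\ge1$, $1\le P\le P_\nu$, $\rho P=G$ and $\rho P_1=T$.

\begin{lemma}\label{lem:balance}
The numbers $\min\{H_k,F_{\nu,k}\}-G$ and $\Xi_k-P^{2/m}$ have the same sign. If $G=G_\nu(d,T)$, then:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item if $G<T$, we have $\Xi_k\le P^{2/m}$ for every $k\ge1$;
\item if $G>\sqrt{dT}$, we have $\Xi_k\ge P^{2/m}$ for some $k\ge1$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $G=G_\nu(d,T)$ and $\gap(\pi_0)=\frac1m\sum_x\gap(x,\pi_0(x))$. We first show that, for every $\pi_0$, one run with horizon $T$ satisfies
\begin{equation}\label{eq:onerun}
\EE[\Regret_\nu(T)]\le\tilde O(G)+\mathbf 1\{\nu=1\}\cdot\frac T4\gap(\pi_0).
\end{equation}

\noindent\textbf{Parameters.}
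Let $L=\lceil C\log(2BmT)\rceil$ with $C$ sufficiently large, and let $\Lambda=2^{22}B^6m^4L^2$. If $G\ge T/(2\Lambda)$, we play arbitrarily, and \eqref{eq:onerun} follows from $\Regret_\nu(T)\le4BT$. Assume that $G<T/(2\Lambda)$. Then $d\le T$, the notation \eqref{eq:params} applies, and $\rho>2\Lambda d$. Set
\[
\beta=\frac\rho\Lambda,\quad n=\Big\lfloor\frac{\beta^2}{4d}\Big\rfloor,\quad h=\frac1{4B\sqrt\beta},\quad
M=\lceil2^{16}B^4L\beta P\rceil,\quad M'=\lceil2^{16}B^4L\beta P_\nu\rceil .
\]
Since $\beta>2d$ and $\rho^2\le dT$, we have $1\le n\le T$ and $n\ge\beta^2/(8d)$. Also $\fU(\cR,n)\le\sqrt{dn}\le\beta/2$, so a base learner with horizon $n$ and regret at most $\beta$ exists. We will use
\begin{equation}\label{eq:sizes}
\sqrt n\le\beta,\qquad \beta P=G/\Lambda,\qquad \beta T/n\le8\Lambda G,\qquad M\le M'\le T.
\end{equation}

\noindent\textbf{An idealized run.}
Call a measurement with $j$ duels \emph{correct} if the interval \eqref{eq:interval} contains the true distance $g$ and satisfies $|I|\le46B\sqrt{Le^g/j}$.

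\begin{lemma}\label{lem:interval}
If the order of the two anchors is known, a measurement is correct with probability at least $1-2e^{-L}$.
\end{lemma}

We do not stop the algorithm at round $T$, but let it continue until an epoch completes all $n$ steps. By Line~\ref{line:exploit}, such an epoch lasts at least $T$ rounds. The regret of every round is nonnegative, so it suffices to bound the regret of this longer run.

We also \emph{idealize} its operations. Each test and each measurement is drawn from its law conditioned on being correct. Each wait for a context is conditioned on ending within $mL$ rounds. Each call $\Gauss(z)$ with $|\Delta(z)|\le2$ returns an exact $\cN(\Delta(z),1/2)$ variable. By Lemmas~\ref{lem:prim} and~\ref{lem:interval}, each replacement changes the conditional law of one operation by at most $2e^{-L}$ in total variation.

In the idealized run, the anchors of a context are correctly sorted and their rewards differ pairwise by at least $1$. Each context thus has at most $2B$ non-root anchors, and there are at most $2Bm+1\le3Bm$ epochs. The next three lemmas concern one idealized epoch, and their probabilities are conditional on the history before it.

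\begin{lemma}\label{lem:count}
There are at most $P$ guesses. One of them is \emph{accurate}: for every $x$ and all anchors $u,u'$ of $x$,
\[
\big|v(x,u)-v(x,u')-\Delta(x,u,u')\big|\le\frac1{2\sqrt\beta}.
\]
\end{lemma}

Let $K\le LP$ be the number of copies. Let $S_s$ be the set of copies that are active at the start of step $s$, and let $\pi_{i,s}$ be the rule of copy $i$ in that step. Sums over $s$ range over the steps that the epoch starts.

\begin{lemma}\label{lem:good}
With probability at least $1-2^{-L}$, some copy $i^*$ satisfies $\sum_{s:\,i^*\in S_s}R(\pi_{i^*,s})\le4\beta$.
\end{lemma}

\begin{lemma}\label{lem:pool}
With probability at least $1-2^{-L}-2Ke^{-2L}$,
\begin{align*}
Z&:=\sum_s\sum_{i\in S_s}R(\pi_{i,s})\le84B\beta\sqrt L\,K,\\
\bar Z&:=\sum_s\frac1{|S_s|}\sum_{i\in S_s}R(\pi_{i,s})\le84B\beta\sqrt L\,(1+\log K).
\end{align*}
\end{lemma}

Since $K\le LT$ and $n,M,M'\le T$, the idealized run performs $O(B^2m^2T^2L^6)$ operations. Couple it with the actual run one operation at a time. For $C$ large, with probability at least $1-1/T$, the two runs coincide and the conclusion of Lemma~\ref{lem:pool} holds in every epoch. The complementary event adds at most $4B$ to $\EE[\Regret_\nu(T)]$. We now work on the good event, where \eqref{eq:sizes} gives $Z=\tilde O(G)$ and $(T/n)\bar Z=\tilde O(G)$ in each epoch.

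\noindent\textbf{Bounding the regret outside root measurements.}
The two-arm regret of these rounds in one epoch has four parts.
\begin{itemize}[leftmargin=*]
\item The measurements of the pairs $(u^-,u)$ last at most $2Bm\cdot M\cdot mL$ rounds. They cost at most $8B^2m^2LM\le G$.
\item In Line~\ref{line:score}, each active copy supplies one first arm and one second arm per step. The total cost is at most $2mZ$.
\item Line~\ref{line:exploit} costs at most $m\big((T/n)\bar Z+Z\big)$.
\item In Line~\ref{line:feed}, the duels on a copy's own pair take $O(mL^6)$ rounds, all of which follow $\pi_{i,s}$. They cost $O(m^2L^6)R(\pi_{i,s})$. If the answer is ``far'', a further $O(BmL^6)$ rounds are played, each at cost at most $4B$. In that case \eqref{eq:local} gives $1\le mR(\pi_{i,s})$. The total cost of this line is therefore $O(B^2m^2L^6Z)$.
\end{itemize}
Summing over at most $3Bm$ epochs gives $\tilde O(G)$. This also bounds the one-arm regret of these rounds.

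\noindent\textbf{Bounding the regret of root measurements.}
Over all epochs, the number of rounds spent on root measurements is at most
\[
3Bm\cdot2Bm\cdot M'\cdot mL\le 3\cdot2^{18}B^6m^3L^2\,\frac{\rho P_\nu}{\Lambda}\le\frac{\rho P_\nu}{4m}.
\]
For $\nu=2$, we have $\rho P_2=G$, so these rounds cost at most $BG$. For $\nu=1$, we have $\rho P_1=T$. The first arm in each of these rounds is $\pi_0(x_t)$, whose gap is at most $m\gap(\pi_0)$. Their one-arm regret is thus at most $\frac T4\gap(\pi_0)$. This proves \eqref{eq:onerun}, and hence the theorem for $\nu=2$.

\noindent\textbf{Choosing the root for $\nu=1$.}
Use phases $j=0,1,\dots,\lfloor\log_2T\rfloor$, which together cover $T$ rounds. Phase $j$ is a fresh run with horizon $2^j$. Let $X_j$ be its expected one-arm regret, so that $X_0\le2B$.

The algorithm can draw its randomness before seeing the context. Its first arm in any round is then given by a map $\cX\to\cA$ that is independent of that round's context. In phase $j\ge1$, let $\pi_0$ be this map for a uniformly random round of phase $j-1$. Then $\EE[\gap(\pi_0)]=X_{j-1}/2^{j-1}$. By \eqref{eq:onerun} and the monotonicity of $d_T(\cR)$ and $G_1$ in $T$,
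\[
X_j\le\tilde O\big(G_1(d,T)\big)+X_{j-1}/2 .
\]
Hence every $X_j$ is $\tilde O(G_1(d,T))$, and so is their sum.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\noindent\textbf{The class.}
If $G_\nu(d,T)\le e\sqrt{dT}$, put $G=\sqrt{dT}$ and $k=0$. Otherwise put $G=G_\nu(d,T)$ and take $k\ge1$ from Lemma~\ref{lem:balance}(b). In both cases $G\ge G_\nu(d,T)/e$. We use the notation \eqref{eq:params} and set $\epsilon=G/(2T)\le1/2$.

When $k\ge1$, we have $P>e^2$, and we define
\[
\lambda=P^{1/(mk)},\qquad Q=\lceil\lambda\rceil\le2\lambda,\qquad
g=\log(P\lambda^2),\qquad g'=\log(P_\nu\lambda^2),\qquad \zeta=\frac1{32\sqrt\rho}.
\]
The inequality $\Xi_k\ge P^{2/m}$ says that $\lambda\le\sqrt\rho$ and $g'+(k-1)g\le2B$. Since $g'\ge g\ge2$, we obtain $k\le B$. We also have
\begin{equation}\label{eq:small}
\zeta Q\le\frac1{16},\qquad e^{-g}\zeta^2Q^2\le\frac1{256\rho P},\qquad e^{-g'}\zeta^2Q^2\le\frac1{256\rho P_\nu}.
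\end{equation}

A \emph{word} is an array $w\in\{0,\dots,Q-1\}^{m\times k}$. For $k=0$ there is a single empty word. The actions are a reference $u_0$, \emph{probes} $u_1,\dots,u_k$, and \emph{candidates} $(w,i)$, where $w$ is a word and $i\in[\lceil2d\rceil]$. The number $N$ of candidates is at least $2dP\ge2$. For each candidate $(w,i)$, define
\[
r_{w,i}(x,a)=\begin{cases}
B-g'-(j-1)g+\zeta w_{x,j} & \text{if $a=u_j$ with $j\ge1$},\\
B & \text{if $a=(w,i)$},\\
B-\epsilon & \text{otherwise.}
\end{cases}
\]
Let $r_\circ$ give the probes the rewards of the zero word and give all other actions the reward $B-\epsilon$. The class $\cR$ consists of $r_\circ$ and all the $r_{w,i}$. Its values lie in $[-B,B]$. Since $N\le3d\,2^{mk}P$, we have $\log|\cR|=O(Bm+\log T)$.

\noindent\textbf{Unsaturated feedback.}
Fix $n\le T$ and let $L=\log(2BmT)$. Always playing $(u_0,u_0)$ costs at most $2\epsilon n$.

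Alternatively, play each pair $(u_j,u_0)$ for $O(mL/\zeta^2)$ rounds. With high probability, every context receives $\Omega(L/\zeta^2)$ of these rounds, and rounding the sample means recovers $w$. Then play each of the $\lceil2d\rceil$ candidates with this word against $u_0$ for $O(L/\epsilon^2)$ rounds, and use the empirical best as both arms from then on. Chernoff bounds and a union bound make the probability of any error at most $1/T$. Since $d/\epsilon=2\rho$, the expected regret is
\[
O(BkmL\rho+dL/\epsilon+B)=O(B^2mL\rho).
\]
The smaller of the two bounds is at most their geometric mean, and $2\epsilon\rho=d$. Hence $\fU(\cR,n)\le\sqrt{d_0dn}$.

\noindent\textbf{BTL feedback.}
Fix a learner. Let $\PP_\circ$ and $\PP_{w,i}$ be the laws of its history under $r_\circ$ and $r_{w,i}$. We may assume that $\EE_\circ[\Regret_\nu(T)]\le G$, as otherwise we are done.

Under $r_\circ$, every probe has gap at least $1$. The expected number of rounds with two probes is therefore at most $G=\rho P$. The expected number with exactly one probe is at most $\rho P_\nu$. For $\nu=2$ this follows from the regret bound, and for $\nu=1$ it holds because $\rho P_1=T$.

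By Taylor's theorem, $\KL(\Ber(\sigma(\alpha))\|\Ber(\sigma(\alpha')))=\frac12\sigma'(\xi)(\alpha-\alpha')^2$ for some $\xi$ between $\alpha$ and $\alpha'$. Moreover, $\sigma'(\xi)\le\min\{1/4,e^{-|\xi|}\}$. Consider one round, and let $\chi$ indicate that the candidate $(w,i)$ is played in it. The divergence between its outcomes under $r_\circ$ and $r_{w,i}$ is bounded as follows.
\begin{itemize}[leftmargin=*]
\item With two distinct probes, $|\xi|\ge g-1$ and $|\alpha-\alpha'|\le\zeta Q$. The divergence is at most $e^{1-g}\zeta^2Q^2$. With two equal probes, it is zero.
\item With exactly one probe, $|\xi|\ge g'-1$ and $|\alpha-\alpha'|\le\zeta Q+\epsilon\chi$. The divergence is at most $e^{1-g'}\zeta^2Q^2+\epsilon^2\chi/4$.
\item With no probe, the divergence is at most $\epsilon^2\chi/4$.
\end{itemize}
Each round involves at most two candidates. The chain rule and \eqref{eq:small} give
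\[
\frac1N\sum_{(w,i)}\KL(\PP_\circ\|\PP_{w,i})\le\frac{2e}{256}+\frac{\epsilon^2T}{2N}=\frac{e}{128}+\frac{dP}{8N}\le\frac18 .
\]
By the inequalities of Pinsker and Jensen, the average total variation distance between $\PP_\circ$ and $\PP_{w,i}$ is at most $1/4$.

Let $f_{w,i}\in[0,1]$ be the fraction of rounds with $a_t=(w,i)$. Since $\sum_{(w,i)}f_{w,i}\le1$,
\[
\frac1N\sum_{(w,i)}\EE_{w,i}[f_{w,i}]\le\frac1N+\frac14\le\frac34 .
\]
Under $r_{w,i}$, every action other than $(w,i)$ has gap at least $\epsilon$. For some $(w,i)$, the expected one-arm regret is thus at least $\epsilon T/4=G/8\ge G_\nu(d,T)/22$. The two-arm regret is at least as large.\qed

\subsection{Proof of Corollary~\ref{cor}}
(a) The exponent $m/(2mk-m+4)$ lies in $(0,1)$, so $F_{1,k}$ lies between $\sqrt{dT}$ and $\kappa d$. If $T\ge\kappa^2d$, then $\kappa d\le\sqrt{dT}$.

(b) We have $F_{2,k}\le F_{2,1}$ for all $k$. If $T\ge\kappa^2d$, then $F_{2,1}\le\sqrt{\kappa dT}\le T$, and
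\[
H_1/\sqrt{dT}=(dT)^{m/(2m+8)}\ge\kappa^{m/(m+4)}\ge F_{2,1}/\sqrt{dT}.
\]

(c) If $\varepsilon T\le\sqrt{dT}$, both conditions fail. Otherwise apply Lemma~\ref{lem:balance} with $G=\varepsilon T$, for which $\rho=d/\varepsilon$ and $P=\varepsilon^2T/d$. As shown in its proof, a supremum in \eqref{eq:rate} that exceeds $\sqrt{dT}$ is attained. So $G_2(d,T)\ge\varepsilon T$ if and only if $P^{2/m}\le\min\{\rho^k,\kappa/P^k\}$ for some $k$, that is, if and only if $P\le\Pi(\rho)$. For $\varepsilon=1$ we have $P_1=P_2$, so the same criterion applies to $G_1$.

Finally,
\[
\log\Pi(\rho)=\max_{k\ge1}\min\Big\{\frac{mk\log\rho}2,\ \frac{2B}{k+2/m}\Big\}.
\]
Each minimum is at most $2B$. It is also at most the geometric mean of its two terms, which is at most $\sqrt{mB\log\rho}$. The choice $k=\lceil\sqrt{B/(m\log\rho)}\rceil$ makes both terms at least $\frac13\min\{B,\sqrt{mB\log\rho}\}$.\qed

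\section{Proof of Lemmas in Section~\ref{sec:method} and Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:prim}}
Write $\Delta=\Delta(z)$ and $p=\sigma(\Delta)$.

(a) Use $128L$ duels. Answer ``near'' if the win frequency of the first action lies in $[\sigma(-3/2),\sigma(3/2)]$. Otherwise answer ``far'' and name the majority winner. By Hoeffding's inequality, the frequency is within $1/16$ of $p$ with probability at least $1-2e^{-L}$. The answer is then correct, because $\sigma(2)-\sigma(3/2)$ and $\sigma(3/2)-\sigma(1)$ both exceed $1/16$.

(b) It suffices to approximate $\cN(\sqrt2\Delta,1)$ and divide by $\sqrt2$. It also suffices to assume $L\ge4$ and obtain an error $Ce^{-cL}$, since $L$ can be replaced by a constant multiple. Let $\gamma=L^{-1/2}\le1/2$.

We first construct small variables whose mean is almost the unknown shift. From $L$ outcomes, form
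\[
U=\sqrt2\sum_{j=1}^L\frac1j\Big[\prod_{i\le j}o_i-\prod_{i\le j}(1-o_i)\Big],
\]
so that $|U|\le3\sqrt L$. We have $\Delta=\sum_{j\ge1}(p^j-(1-p)^j)/j$ and $p\in[0.1,0.9]$, so $|\EE U-\sqrt2\Delta|\le Ce^{-cL}$. Let $\bar U_0,\dots,\bar U_L$ be independent averages of $L^3$ copies of $U$. This uses $O(L^5)$ duels. By Hoeffding's inequality, $\PP(|\bar U_j-\EE U|>\gamma/2)\le2e^{-L/72}$.

Condition on a value of $\bar U_0$ within $\gamma/2$ of $\EE U$. For $j\in[L]$, let $V_j$ be $\bar U_j-\bar U_0$ clipped to $[-\gamma,\gamma]$. The $V_j$ are independent and have a common mean $\mu$ with $|\mu|\le\gamma$. Clipping occurs with probability at most $2e^{-L/72}$ and changes the value by at most $6\sqrt L$. Therefore
\begin{equation}\label{eq:bias}
|\bar U_0+\mu-\sqrt2\Delta|\le Ce^{-cL}.
\end{equation}

Let $\varphi$ be the standard normal density, and let $\He_j$ be the Hermite polynomials defined by $e^{ty-t^2/2}=\sum_j\He_j(y)t^j/j!$. Consider the random signed density
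\[
\psi(y)=\varphi(y)\sum_{j=0}^L\frac{\He_j(y)}{j!}V_1\cdots V_j .
\]
It integrates to $1$. Its expectation is the expansion of $\varphi(y-\mu)=\varphi(y)e^{\mu y-\mu^2/2}$ truncated at degree $L$. Since $\int|\He_j|\varphi\le\sqrt{j!}$,
\begin{equation}\label{eq:trunc}
\|\EE\psi-\varphi(\cdot-\mu)\|_1\le\sum_{j>L}\gamma^j\le2^{-L}.
\end{equation}
Comparing coefficients in the generating function gives
\[
\sum_{j\ge1}|\He_j(y)|\gamma^j/j!\le e^{\gamma|y|+\gamma^2/2}-1 .
\]
For $|y|\le1/(2\gamma)$, the right side is at most $e^{5/8}-1<1$, so $\psi(y)\ge0$. Hence the negative part of $\psi$ always satisfies
\[
\int\psi_-\le\int_{|y|>1/(2\gamma)}\varphi(y)e^{\gamma|y|+\gamma^2/2}\,dy\le Ce^{-cL}.
\]
Draw $Y$ from the density $\psi_+/\int\psi_+$, which is within $2\int\psi_-$ of $\psi$ in $L^1$. By \eqref{eq:trunc}, the law of $Y$ given $\bar U_0$ is within $Ce^{-cL}$ of $\cN(\mu,1)$ in total variation. By \eqref{eq:bias}, the output $\bar U_0+Y$ is within $Ce^{-cL}$ of $\cN(\sqrt2\Delta,1)$. The excluded values of $\bar U_0$ add at most $2e^{-L/72}$.\qed

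\subsection{Proof of Lemma~\ref{lem:balance}}
Substituting \eqref{eq:params} gives
\[
\frac{\rho^k}{P^{2/m}}=\Big(\frac{H_k}G\Big)^{k+4/m},\qquad
\frac{\kappa}{P_\nu P^{k-1+2/m}}=\Big(\frac{F_{\nu,k}}G\Big)^{2k-2+\nu+4/m}.
\]
Both exponents are positive, which proves the statement about signs.

Let $G=G_\nu(d,T)$. If $G<T$, then $G$ equals the supremum in \eqref{eq:rate}, and (a) follows. The terms of the supremum tend to $\sqrt{dT}$, so it is attained whenever it exceeds $\sqrt{dT}$. It is at least $G$, and (b) follows.\qed

\subsection{Proof of Lemma~\ref{lem:interval}}
Let $f(g)=\sqrt{\sigma(-g)}$ and $\eta=\sqrt{L/j}$. The Chernoff bound and the inequality $\KL(\Ber(q)\|\Ber(p))\ge(\sqrt q-\sqrt p)^2$ show that $|\sqrt{\hat p}-f(g)|\le\eta$ with probability at least $1-2e^{-L}$. On this event, $g\in I$ and every $\tilde g\in I$ satisfies $|f(\tilde g)-f(g)|\le2\eta$.

Suppose that $4\eta\le f(g)$. Then $|\log f(\tilde g)-\log f(g)|\le4\eta/f(g)$. Since $(\log f)'=-\sigma/2\le-1/4$ on $[0,\infty)$, we get $|I|\le32\eta/f(g)$. If instead $4\eta>f(g)$, then $|I|\le2B\le8B\eta/f(g)$. In both cases the claim follows from $f(g)\ge e^{-g/2}/\sqrt2$.\qed

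\subsection{Proof of Lemma~\ref{lem:count}}
Fix a context $x$, and abbreviate $r(u)=r^*(x,u)$ and $u_0=\pi_0(x)$. Let $q(u)$ be the size of the net of a non-root anchor $u$. An interval $I$ has an $h$-net with at most $\max\{1,|I|/h\}$ points. Our parameters satisfy
\[
\Big(\frac{2B}h\Big)^2=64B^4\beta\le\rho,\qquad
\frac{46^2B^2L}{h^2M}\le\frac1P,\qquad
\frac{46^2B^2L}{h^2M'}\le\frac1{P_\nu}.
\]
Both measurements are correct and the shorter interval is kept. Hence $q(u)>1$ implies
\[
q(u)^2\le\min\Big\{\rho,\ \frac{e^{|r(u)-r(u^-)|}}P,\ \frac{e^{|r(u)-r(u_0)|}}{P_\nu}\Big\}.
\]

Let $J=\{u:q(u)>1\}$, and suppose that $k=|J|\ge1$. Let $u_1$ be an element of $J$ whose reward is closest to $r(u_0)$. Consider the segment between $r(u_0)$ and $r(u_1)$, and the segments between $r(u^-)$ and $r(u)$ for $u\in J\setminus\{u_1\}$. They have disjoint interiors, so their lengths sum to at most $2B$.

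Using the third bound for $u_1$ and the second for the other elements gives $\prod_uq(u)^2\le\kappa/(P_\nu P^{k-1})$. Using the first bound throughout gives $\prod_uq(u)^2\le\rho^k$. By Lemma~\ref{lem:balance}(a), $\prod_uq(u)\le P^{1/m}$. This also holds when $J$ is empty. Multiplying over the $m$ contexts shows that there are at most $P$ guesses.

Every kept interval contains the true distance, so some guess is within $h$ of the truth for every anchor and its parent. In each context, the parent relation is a tree with at most $2B$ edges. The error in $v(x,u)-v(x,u')$ is a signed sum of edge errors along the tree path from $u$ to $u'$. It is thus at most $2Bh=1/(2\sqrt\beta)$.\qed

\subsection{Proof of Lemma~\ref{lem:good}}
Condition on the anchors and measurements of the epoch. A copy is driven only by its own seed, its own simulated contexts and its own subroutine calls. We may therefore generate in advance, independently for each copy, a \emph{virtual run} of $n$ steps that ignores elimination and restarts. In a step that would insert an anchor, the virtual run receives an exact $\cN(\Delta(z),1)$ observation and continues with the same anchors. The actual run of a copy is an initial segment of its virtual run.

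Consider a copy that holds an accurate guess. Let $\pi_s$ and $z_s$ be its rule and its simulated query in step $s$. Given its past, $z_s$ and the test answers, its observation has law $\cN(\Delta(z_s)+e_s,1)$. The error $e_s$ is zero unless \eqref{eq:far} is used. In that case $|\Delta(z_s)|\ge1$ and $|e_s|\le1/(2\sqrt\beta)$. So in all cases
\[
e_s^2\le|\Delta(z_s)|/(4\beta).
\]

Let $\mathbb Q$ be the law of the virtual run, including the seed and the test answers. Let $\mathbb Q_0$ be the law of the same process with every $e_s$ replaced by $0$ in the observations. Under $\mathbb Q_0$, the base learner receives exact unsaturated feedback, so its expected two-arm regret is at most $\beta$. The chain rule and \eqref{eq:local} give
\[
\KL(\mathbb Q_0\|\mathbb Q)=\frac12\,\EE_{\mathbb Q_0}\sum_{s=1}^ne_s^2\le\frac1{8\beta}\,\EE_{\mathbb Q_0}\sum_{s=1}^n|\Delta(z_s)|\le\frac18 .
\]
By Markov's inequality, the event $\sum_{s\le n}R(\pi_s)\le4\beta$ has probability at least $3/4$ under $\mathbb Q_0$. By Pinsker's inequality, it has probability at least $1/2$ under $\mathbb Q$. The lemma follows because $L$ independent copies hold this guess.\qed

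\subsection{Proof of Lemma~\ref{lem:pool}}
Fix a step $s$ and condition on the history before its permutation is drawn. Let $x$ be uniform, and let $b$ be a uniform entry of $\pi_{j,s}(x)$ for a uniform $j\in S_s$. For $i\in S_s$, let $a_i$ be a uniform entry of $\pi_{i,s}(x)$, independent of $b$ given $x$. The score increment of copy $i$ has mean
\[
W_{i,s}=\EE\,\sigma\big(\gap(x,b)-\gap(x,a_i)\big).
\]
Put $W_s^*=\EE\,\sigma(\gap(x,b))$, and define the deficit $\delta_{i,s}=W_s^*-W_{i,s}$. Since $\sigma$ is increasing and $1/4$-Lipschitz,
\begin{equation}\label{eq:def1}
0\le\delta_{i,s}\le\min\{1,\ R(\pi_{i,s})/8\}.
\end{equation}
By symmetry, the average of $W_{i,s}$ over $i\in S_s$ is $1/2$. The average deficit is therefore $W_s^*-1/2$. Concavity and $\sigma(2B)-1/2\ge1/3$ give $\sigma(y)-1/2\ge y/(6B)$ on $[0,2B]$. As $\EE\gap(x,b)$ is half the average of the $R(\pi_{i,s})$, we obtain
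\begin{equation}\label{eq:def2}
\sum_{i\in S_s}R(\pi_{i,s})\le12B\sum_{i\in S_s}\delta_{i,s}.
\end{equation}

By the maximal Azuma--Hoeffding inequality, with probability at least $1-2Ke^{-2L}$, the score of every copy stays within $\sqrt{nL}\le\beta\sqrt L$ of the sum of its conditional means. Assume this event and the event of Lemma~\ref{lem:good}. Let $D_{i,s}=\sum_{s'\le s}\delta_{i,s'}$. For $i,j\in S_s$, the scores after step $s$ satisfy
\begin{equation}\label{eq:scores}
\big|(\mathrm{score}_j-\mathrm{score}_i)-(D_{i,s}-D_{j,s})\big|\le2\beta\sqrt L .
\end{equation}

By \eqref{eq:def1}, $D_{i^*,s}\le\beta/2$ and $D_{j,s}\ge0$. So $i^*$ never trails another active copy by more than $\beta/2+2\beta\sqrt L\le3\beta\sqrt L$, and it is never removed. A copy $i$ that survives step $s$ therefore trails $i^*$ by at most $3\beta\sqrt L$, and \eqref{eq:scores} gives $D_{i,s}\le6\beta\sqrt L$. Its last active step adds at most $1$. Hence every copy has total deficit at most $7\beta\sqrt L$.

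Summing \eqref{eq:def2} over the steps proves the bound on $Z$. For $\bar Z$, number the copies in order of decreasing lifetime. Whenever the $j$th copy is active, $|S_s|\ge j$. Thus $\bar Z\le12B\cdot7\beta\sqrt L\sum_{j\le K}1/j$.\qed

\section{Connection to Learning from Rewards}
\begin{proof}[Proof of Proposition~\ref{prop:reward}]
We ignore arbitrarily small errors in attaining the infima.

The upper bound is the Doubler argument of \citet{ailon2014}. Fix $n\le T$ and use phases of lengths $2^j\le n$, which cover $n$ rounds. In phase $0$, use the action of an ordinary bandit learner as both arms. In phase $j\ge1$, choose the second arm by the map $b:\cX\to\cA$ that gave the first arm in a uniformly random round of phase $j-1$. The feedback for a first arm $a$ is then a noisy observation of $r^*(x,a)-r^*(x,b(x))$, and this function belongs to $\cR^+$. Choose the first arm by an ordinary bandit learner for $\cR^+$. Phase $j$ has expected two-arm regret at most $\fV(2^j)+2\fV(2^{j-1})$. Summing over the phases gives $\fU(\cR,n)\le C\sqrt{d_T^+n}$.

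For the lower bound, we simulate a learner for unsaturated feedback using rewards. Given its current rule $\pi$, draw $x$ uniformly. Follow the first arm of $\pi$ until $x$ has appeared twice, and then follow the second arm until $x$ has appeared twice more. The difference of the two average rewards observed at $x$ has law $\cN(\Delta(x,\pi(x)),1)$, and we pass it to the learner. By Wald's identity, this step has expected regret $2mR(\pi)$. Since $n$ steps take at least $n$ rounds, $\fV(n)\le2m\,\fU(\cR,n)$.
\end{proof}

\end{document}
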